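# Policy Gradient Method for LQG Control with Short Input–Output Histories: Global Near-Optimality at Logarithmic Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the policy gradient method (PGM) for linear quadratic Gaussian (LQG) control over gains acting on an input–output history (IOH) of length $L$. Sadamoto and Tanaka proved that gradient descent on a cost relaxed by noise of covariance $\epsilon I$ approaches stationarity. We show that the same algorithm, started from any stabilizing gain, reaches the optimal LQG cost up to a multiple of $(\epsilon+\tau^2)^2/\epsilon$. Here $\tau$ is the norm of the $L$-th power of the Kalman filter matrix, and the multiple is polynomial in $L$, the initial cost and the problem data. Accuracy $\eta$ therefore requires only $L=\mathcal O(\log(1/\eta))$ and $\tilde{\mathcal O}(\eta^{-4})$ iterations, and $L$ may be far below the state dimension $n_x$. An example shows that the resulting rate $\tau^2$ cannot be improved. For multi-input plants, we also prove that every second-order stationary point of the unrelaxed cost is exactly optimal when $L\ge n_x/2$, and that this threshold is sharp.

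## 1. Introduction

The optimal LQG controller is classically computed from two Riccati equations. A PGM instead moves the controller parameters along the gradient of the cost, and one would like to know whether this local procedure attains the same performance. For state feedback it does [2]. For output feedback, the cost is not coercive and has suboptimal stationary points [3].

Sadamoto and Tanaka [1] considered control laws $u(t)=Kz(t)$, where $z(t)$ collects the last $L$ inputs and outputs. They replaced the LQG cost $J$ by a coercive cost $J^\epsilon$, obtained by injecting noise of covariance $\epsilon I$. Their main result [1, Theorem 2] assumes that closed-loop eigenvalues do not bifurcate on the stability boundary. It states that gradient descent drives $\nabla J^\epsilon$ to zero, and that $\|\nabla J\|_F\le\beta\epsilon$ in the limit. It bounds neither the optimality gap nor the number of iterations, and its proof takes $\beta$ from a sublevel set that depends on $\epsilon$. Global convergence is posed there as an open problem.

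In this paper, we replace stationarity by global near-optimality without changing the algorithm. Our focus is on histories shorter than the state dimension. As in [1], gradients are exact. We make three contributions.

First, we prove that from every stabilizing gain, after an explicit number of iterations,
$$
J(K_i)-J_\star\le \text{const}\cdot\frac{(\epsilon+\tau^2)^2}{\epsilon},
$$
where $J_\star$ is the optimal LQG cost and $\tau$ decays geometrically in $L$ (Theorem 1). The bifurcation assumption is not needed, and the LQG controller need not be representable by an IOH gain. The theorem also covers a simpler relaxation that perturbs only the controller's memory and needs no observability condition on $L$.

Second, we show that the rate is optimal. The choice $\epsilon=\tau^2$ gives a gap of order $\tau^2$, up to polynomial factors. We exhibit plants on which no IOH gain does better. On these plants the PGM succeeds with $L$ logarithmic in $n_x$.

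Third, we determine when second-order information certifies exact optimality. With at least two inputs and $2L\ge n_x$, every suboptimal stationary point of $J$ has a direction of negative curvature (Theorem 2). For every $n_x>2L$ this can fail.

### Related Works

Existing results can be grouped by the parameterization of the controller. For state-space parameters, minimal stationary points of full order are optimal [3], but saddles with degenerate Hessians occur [4]. Building on a frequency-domain optimality test [5], Zheng and Tang [6] proved in continuous time that all full-order local minima are global. They also showed that a suboptimal stationary point becomes a strict saddle once its realization is modified. Theorem 2 uses a residual of the same kind as [5, 6], but it needs no modification of the controller. Its dimension count is in the spirit of Åström and Söderström's work on ARMA likelihoods [14]. For output estimation, a regularized search is known to converge globally [7].

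The IOH parameterization was applied to LQG control in [8], and global convergence is known for noise-free plants [9]. The preprint [10] asserts gradient dominance for noisy plants. The later paper [1] treats that question as open, and we do not use [10]. The work closest to Theorem 1 is by Fallah, Toso and Anderson [11], who obtain convergence up to a geometric truncation error. They confine the gain to the row space of the truncated Kalman filter, which must be supplied to the algorithm. They also assume closed-loop reachability, and their iteration bound is conditional on a lower bound for the admissible step sizes. Theorem 1 has none of these restrictions.

Kim [12] bounds the loss from truncating a known optimal controller, whereas we must bound the loss at every point where the PGM may stop. Filter stability plays a similar role for finite partially observed Markov decision processes [13]. We borrow the cost-difference identity from [2]. The stability of the extra modes of a minimum-norm history model is known [15], and Lemma 1 quantifies it.

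### Notation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\rho(\cdot)$ for the spectral radius, $\dagger$ for the pseudoinverse, and $e_i$ for unit vectors. Transfer functions are written in the unit delay $\lambda$. For a stationary process $a$, let $|a|:=(\mathbb E\|a(t)\|^2)^{1/2}$.

The *stack* of a signal $a$ at time $t$ is the column with blocks $a(t-L),\dots,a(t-1)$. The matrix $S$ shifts each stack by one block, discarding the oldest block and appending zero. Following [1], $\mathcal R_L(A,B):=[A^{L-1}B,\dots,B]$, the matrix $\mathcal O_L$ has block rows $C,\dots,CA^{L-1}$, and $\mathcal H_L(A,B,C)$ has $(i,k)$ block $CA^{i-k-1}B$ for $i>k$ and zero otherwise.

## 2. LQG Problem

The plant is
$$
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t), \tag{1}
$$
with $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$ and $y\in\mathbb R^{n_y}$.

**Assumption 1.** The noises $w$ and $v$ are independent, white, zero-mean and Gaussian, with covariances $V_w\ge0$ and $V_v>0$.

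**Assumption 2.** The pair $(A,B)$ is stabilizable, and the Kalman filter Riccati equation has a stabilizing solution.

The second condition holds if $(A,C)$ is detectable and $(A,V_w^{1/2})$ is stabilizable.

Let $Q>0$, $R>0$, $\omega:=[u^\top,y^\top]^\top$ and $\Lambda:=\mathrm{diag}(R,Q)$. The cost of a stabilizing, strictly causal controller is the steady-state value of $\mathbb E[\omega^\top\Lambda\omega]$. Let $H$ be the Kalman predictor gain and $F$ the optimal state-feedback gain. Then
$$
A_o:=A-HC,\qquad A_c:=A+BF
$$
are Schur stable. The minimum cost $J_\star$ is attained by applying $F$ to the Kalman prediction of $x$.

## 3. Preliminary

### 3.1. IOH Gains

The IOH $z(t)$ consists of the stacks of $u$ and $y$. It obeys $z(t+1)=Sz(t)+E\omega(t)$, where $E=[E_u,E_y]$ inserts the newest blocks. Under $u=Kz$, the pair $(z,x)$ has system matrix
$$
\mathcal A_K:=\begin{bmatrix}S+E_uK&E_yC\\ BK&A\end{bmatrix}.
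$$
Let $\mathbb K$ be the open set of gains for which $\mathcal A_K$ is Schur stable. We denote the cost of $K\in\mathbb K$ by $J(K)$, so $J(K)\ge J_\star$.

### 3.2. Innovations

Let $\tilde x$ be the stationary solution of $\tilde x(t+1)=A_o\tilde x(t)+w(t)-Hv(t)$. The innovation $\iota:=C\tilde x+v$ is white and Gaussian, with covariance $V_\iota\ge V_v$. The weight that the Kalman filter gives to data older than the history is measured by
$$
\tau:=\|A_o^L\|.
$$

## 4. PGM for Relaxed LQG Problems

### 4.1. Two Relaxations

Let $\delta(t)\sim\mathcal N(0,\epsilon I)$ be white and independent of $(w,v)$.

The *full relaxation* is the one introduced in [1]. It requires $L$-step observability, that is, $\operatorname{rank}\mathcal O_L=n_x$. Its state $h=(h^u,h^y,h^w,h^v)$ has one stack for each of $u,y,w,v$, and $z=\Gamma h:=(h^u,h^y)$. Define
$$
\begin{aligned}
\Xi&:=[-\mathcal H_L(A,B,C),\ I,\ -\mathcal H_L(A,I,C),\ -I],\\
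M&:=[\mathcal R_L(A,B),\ 0,\ \mathcal R_L(A,I),\ 0]+A^L\mathcal O_L^\dagger\Xi,\\
P&:=I-\mathcal O_L\mathcal O_L^\dagger,\qquad N:=P\Xi .
\end{aligned}
$$
The output is $y=CMh+v$. At each step the four stacks are shifted, the current $u,y,w,v$ are appended, and $\delta$ is added to $h$.

The next lemma rewrites this model as the true plant with a small disturbance and a noisy memory.

**Lemma 1.** *In the full relaxation, $x:=Mh$ and $\zeta:=Nh\in\operatorname{im}P$ satisfy*
$$
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t)+w(t)+p(t), & y&=Cx+v,\\
z(t+1)&=Sz(t)+E\omega(t)+\Gamma\delta(t),\\
\zeta(t+1)&=PS\zeta(t)+N\delta(t), & p&=A^L\mathcal O_L^\dagger S\zeta+M\delta .
\end{aligned}\tag{2}
$$
*Moreover:*

*a) On $\operatorname{im}P$, we have $\|(I-\lambda PS)^{-1}\|\le2L^2$ for $|\lambda|\le1$.*

*b) The law $u=Kz$ stabilizes the full relaxation if and only if $K\in\mathbb K$.*

*c) For a fixed plant, $\|M\|$ and $\|N\|$ grow at most polynomially in $L$.*

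*Proof.* See Appendix A. ∎

The *memory relaxation* is (2) with $p=0$, $\Gamma=I$ and $\zeta$ omitted. For it we set $M=N=0$. It is defined for every $L\ge1$. It can also be run on the true plant, since only the stored history is perturbed.

All results below hold for both relaxations. We write $J^\epsilon(K)$ for the steady-state cost of (2) under $u=Kz$. By independence,
$$
J^\epsilon(K)=J(K)+\epsilon\gamma(K), \tag{3}
$$
where $\gamma\ge0$ does not depend on $\epsilon$. Both $J$ and $\gamma$ are rational and analytic on $\mathbb K$.

### 4.2. PGM

Given $K_0\in\mathbb K$ and a step size $\alpha>0$, the PGM is
$$
K_{i+1}=K_i-\alpha\nabla J^\epsilon(K_i). \tag{4}
$$
For the full relaxation, this is Algorithm 1 of [1].

### 4.3. Convergence Analysis

To track constants, let
$$
\begin{aligned}
\kappa:={}&2+L+n_u+n_y+\|M\|+\|N\|+\sum_{k\ge0}\big(\|A_o^k\|+\|A_c^k\|\big)\\
&+\|B\|+\|C\|+\|F\|+\|H\|+\|\Lambda\|+\|\Lambda^{-1}\|+\|V_v^{-1}\|.
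\end{aligned}
$$
We write $a\lesssim b$ if $a\le\kappa^{k}b$ for an absolute constant $k$. The hidden factor is thus independent of $\epsilon$ and of the gain. By Lemma 1 c), it is polynomially bounded in $L$ for a fixed plant.

We first obtain coerciveness and smoothness without any assumption on eigenvalue bifurcations.

**Lemma 2.** *Let $\epsilon\in(0,1]$. Each set $\mathbb K_c:=\{K\in\mathbb K: J^\epsilon(K)\le c\}$ is compact. On this set,*
$$
\|\nabla J^\epsilon\|_F\lesssim(1+c)^2/\epsilon,\qquad \|\nabla^2J^\epsilon\|\lesssim(1+c)^3/\epsilon^2 .
$$

*Proof.* See Appendix B. ∎

The central step is an approximate gradient dominance inequality that holds on all of $\mathbb K$.

**Lemma 3.** *For every $\epsilon\in(0,1]$ and $K\in\mathbb K$,*
$$
J^\epsilon(K)-J_\star\lesssim\frac{(1+J^\epsilon(K))^4}{\epsilon}\left(\epsilon+\tau^2+\frac{\|\nabla J^\epsilon(K)\|_F^2}{\epsilon}\right)^2 .
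$$

*Proof.* See Appendix C. ∎

The difficulty is that the gain and the value matrix are not bounded on $\mathbb K_c$ uniformly in $\epsilon$. The proof bounds the value matrix only in the directions that the controller cannot see. In those directions, the innovations give a bound by the cost itself. We can now state the main result.

**Theorem 1.** *Suppose Assumptions 1–2 hold. Let $\epsilon\in(0,1/2]$, $K_0\in\mathbb K$ and $c\ge J^\epsilon(K_0)$. Let $q>0$ bound $\|\nabla^2J^\epsilon\|$ on $\mathbb K_c$, and let $\alpha\in(0,2/q)$. Then the PGM (4) has the following properties.*

*a) All iterates are stabilizing, and they converge to a single stationary point $\overline K\in\mathbb K$ of $J^\epsilon$.*

*b) For every $i\ge 2c/\big(\alpha(2-q\alpha)\epsilon^2\big)$,*
$$
J(K_i)-J_\star\le J^\epsilon(K_i)-J_\star\lesssim(1+c)^4\Big(1+\frac{\tau^2}{\epsilon}\Big)^2\epsilon . \tag{5}
$$

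*c) The limit satisfies $\|\nabla J(\overline K)\|_F\lesssim(1+c)^8(1+\tau^2/\epsilon)^4\,\epsilon$.*

*Proof.* See Appendix D. ∎

For $\epsilon\ge\tau^2$, part b) gives $\mathcal O(\epsilon)$-optimality among controllers of all orders. In the same range, part c) gives the $\mathcal O(\epsilon)$-stationarity of [1] with a constant independent of $\epsilon$.

**Corollary 1.** *Fix a plant (observable, in the case of the full relaxation), a stabilizing IOH gain of any length, and $\rho\in(\rho(A_o),1)$. There is $a>0$ with the following property for all large $L$. Pad the gain with zeros to length $L$, and run (4) with $\epsilon=\rho^{2L}$ and $\alpha=L^{-a}\epsilon^2$. Then*
$$
J(K_i)-J_\star\le L^a\rho^{2L}\qquad\text{for all } i\ge L^{2a}\epsilon^{-4}.
$$
*In particular, accuracy $\eta$ is reached with $L=(1+o(1))\frac{\log(1/\eta)}{2\log(1/\rho)}$ in $\tilde{\mathcal O}(\eta^{-4})$ iterations.*

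*Proof.* See Appendix D. ∎

### 4.4. Exact Optimality at Half the State Dimension

If $\tau>0$, the bound (5) deteriorates as $\epsilon\to0$ with $L$ fixed. For this regime we examine $J$ itself. A point is *second-order stationary* if the gradient vanishes there and the Hessian is positive semidefinite.

**Theorem 2.** *Suppose Assumptions 1–2 hold, $n_u\ge2$ and $2L\ge n_x$. Then every second-order stationary point $K\in\mathbb K$ of $J$ satisfies $J(K)=J_\star$.*

*Proof.* See Appendix E. ∎

**Corollary 2.** *Under the hypotheses of Theorem 2, let $\mathbb D\subset\mathbb K$ be compact and $\eta>0$. There is $\epsilon_0>0$ such that the following holds for all $\epsilon\in(0,\epsilon_0)$, all $c$ and all $\alpha\in(0,1/q)$. For almost every $K_0$ with $J^\epsilon(K_0)<c$, either $J(\overline K)\le J_\star+\eta$ or $\overline K\notin\mathbb D$.*

*Proof.* See Appendix E. ∎

Unlike Theorem 1, Corollary 2 is conditional. We do not claim that the limits stay in one compact set as $\epsilon\to0$.

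## 5. Examples

### 5.1. The Rate $\tau^2$ Is Optimal

Fix $\rho\in(0,1)$ and $n=n_x\ge L+3$. Let $Ae_i=e_{i+1}$ for $i<n$ and $Ae_n=0$. Set
$$
B=e_n,\quad C=Q=V_v=I,\quad R=1,\quad V_w=\tfrac{1-\rho}{\rho}(I-\rho AA^\top).
$$
The matrix $\frac{1-\rho}{\rho}I$ solves the filter Riccati equation. Hence $H=(1-\rho)A$, $A_o=\rho A$ and $\tau=\rho^L$. We claim that
$$
J(K)-J_\star\ge\tfrac12(1-\rho)^2\tau^2\qquad\text{for all }K\in\mathbb K. \tag{6}
$$

The input $u(t)$ affects the state only through $x_n(t+1)$. Completing the square gives $F=-\frac12e_{n-1}^\top$ and $J(K)-J_\star=2|u-F\hat x|^2$, where $\hat x$ is the Kalman prediction.

Let $y^\circ(t):=y(t)-e_nu(t-1)$ be the open-loop output. Its spectral density is at least $I$. Unrolling the filter gives
$$
F\hat x(t)=\sum_{k=1}^{n-2}f_k^\star y^\circ(t-k),\qquad f^\star_k:=-\tfrac12(1-\rho)\rho^{k-1}e_{n-1-k}^\top .
$$
Write the control law as $u=K^u(\lambda)u+K^y(\lambda)y$. Then $u=f(\lambda)y^\circ$ with $f=K^y/(1-K^u-\lambda K^ye_n)$. The denominator is scalar, so every coefficient $f_k$ lies in the span of the $L$ coefficients of $K^y$.

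Consequently $\sum_{k=1}^{L+1}a_kf_k=0$ for some unit vector $a$. Since the rows $f_k^\star$ are orthogonal,
$$
|u-F\hat x|^2\ge\sum_{k=1}^{L+1}\|f_k-f_k^\star\|^2\ge\Big\|\sum_{k=1}^{L+1}a_kf^\star_k\Big\|^2\ge\tfrac14(1-\rho)^2\rho^{2L}.
$$
This proves (6).

The plant is $1$-step observable, and both $A$ and $A_c$ are nilpotent with norm at most one. By the estimates of Appendix A, $\kappa$ and $J^\epsilon(0)$ are polynomially bounded in $n$ for fixed $\rho$. With $K_0=0$ and $\epsilon=\rho^{2L}\le1/2$, Theorem 1 and (6) give
$$
\tfrac12(1-\rho)^2\rho^{2L}\le J(\overline K)-J_\star\le \mathrm{poly}(n)\,\rho^{2L}.
$$
For $n=L+3$, the two sides agree up to a polynomial in $L$. For large $n$, accuracy $\eta$ needs only $L=\mathcal O(\log(n/\eta))$.

### 5.2. The Threshold $2L\ge n_x$ Is Sharp

Let $n=n_x>2L$, and let $n_u$ be arbitrary. Let $Ae_i=\frac12e_{i+1}$ with indices modulo $n$. Set $B=[e_2,0]$, $C=e_1^\top$, $V_w=I$, $V_v=Q=1$ and $R=\beta I$.

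The plant transfer function $\mathsf P$ and the open-loop output spectrum $\Sigma_y\ge1$ involve only powers of $\lambda^n$, with nonnegative coefficients. At $K=0$, the residual in the expansion (E.1) below is $r=[0,r^y]$ with $r^y=[\mathsf P^*\Sigma_y]_+$. It does not depend on $\beta$, and its first nonzero coefficient is that of $\lambda^n$. Hence $K=0$ is stationary. It is suboptimal, because a gain of length $n$ lowers the cost.

For a perturbation $\Delta=[\Delta^u,\Delta^y]$, the quadratic term of (E.1) is at least
$$
2\langle r^y,\Delta^u\Delta^y\rangle+2\langle r^y,\Delta^y\mathsf P\Delta^y\rangle+\beta\|\Delta^y\|_F^2 .
$$
The first term vanishes because $\Delta^u\Delta^y$ has degree at most $2L<n$. For large $\beta$, the third term dominates the second. Thus $K=0$ is a suboptimal second-order stationary point.

## 6. Conclusion

The PGM of Sadamoto and Tanaka is globally near-optimal once the relaxation noise dominates the truncation error of the Kalman filter. A logarithmic history and polynomially many iterations suffice, and the exponential rate in $L$ is the best possible. For multi-input plants, second-order stationarity of the original cost implies exact optimality as soon as $L\ge n_x/2$. We have not treated sampled gradients, and our guarantee for $\epsilon\to0$ at fixed $L$ remains conditional.

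## Appendix A. Proof of Lemma 1

Number the blocks of a stack $0,\dots,L-1$, starting from the oldest. Given $h$, set $x_0:=\mathcal O_L^\dagger\Xi h$ and $x_{k+1}:=Ax_k+Bh^u_k+h^w_k$. Then $Mh=x_L$ and $h^y_k=Cx_k+h^v_k+\zeta_k$.

Let $h'$ result from shifting $h$ and appending $u$, $Cx_L+v$, $w$ and $v$. Then $\Xi h'=\mathcal O_Lx_1+S\zeta$. Therefore
$$
Mh'=Ax_L+Bu+w+A^L\mathcal O_L^\dagger S\zeta,\qquad Nh'=PS\zeta .
$$
Adding $\delta$ to $h'$ gives (2).

a) The numerical radius of $S$ is $\cos\frac{\pi}{L+1}$. For $\zeta$ in the complexification of $\operatorname{im}P$ and $|\lambda|\le1$,
$$
|\zeta^*(I-\lambda PS)\zeta|=|\zeta^*(I-\lambda S)\zeta|\ge\Big(1-\cos\frac{\pi}{L+1}\Big)\|\zeta\|^2\ge\frac{\|\zeta\|^2}{2L^2}.
$$
This proves a). In particular, $PS$ is Schur stable on $\operatorname{im}P$.

b) The map $h\mapsto(z,x,\zeta)$ is onto. Indeed, $h^v$ can be chosen to produce any $\zeta$. The last block of $h^w$, which does not enter $\Xi h$, can then produce any $x$.

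On the kernel of this map, the noise-free closed loop has $u=y=0$ and acts as a nilpotent shift. On the quotient it is block triangular, with diagonal blocks $\mathcal A_K$ and $PS$. Part a) now gives b).

c) Let $P_s$ and $P_u$ be the spectral projections of $A$ for the eigenvalues of modulus at most one and greater than one, respectively. Negative powers of $A$ are taken on $\operatorname{im}P_u$. The sum $g_L:=\sum_{k=0}^{L}(\|A^kP_s\|+\|A^{-k}P_u\|)$ grows at most polynomially.

Put $f_l:=Bh^u_l+h^w_l$ and
$$
\bar x_k:=\sum_{l<k}A^{k-1-l}P_sf_l-\sum_{l=k}^{L-1}A^{k-1-l}P_uf_l,\qquad 0\le k\le L.
$$
Then $\bar x_{k+1}=A\bar x_k+f_k$ and $\|\bar x\|\le g_L\|f\|$. With $\bar y_k:=h^y_k-h^v_k-C\bar x_k$, we have $\Xi h=\bar y+\mathcal O_L\bar x_0$. Hence
$$
Nh=P\bar y,\qquad Mh=\bar x_L+A^L\mathcal O_L^\dagger\bar y .
$$
Let $L_0\le L$ be the observability index. For any $\xi$, the vector $A^L\xi$ is obtained by applying $A^{L_0}\mathcal O_{L_0}^\dagger$ to the last $L_0$ blocks of $\mathcal O_L\xi$. Thus $\|A^L\mathcal O_L^\dagger\|\le\|A^{L_0}\mathcal O_{L_0}^\dagger\|$, and c) follows. ∎

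## Appendix B. Proof of Lemma 2

Fix $K\in\mathbb K$ and put $j:=J^\epsilon(K)$. All processes are stationary. With $\hat x:=x-\tilde x$, the first line of (2) becomes
$$
\hat x(t+1)=A\hat x(t)+Bu(t)+H\iota(t)+p(t),\qquad y=C\hat x+\iota . \tag{B.1}
$$
We record three facts, which are also used in Appendix C.

**(i)** The vector $z(t)$ equals the stack of $\omega$ plus $z^\delta(t):=\sum_{k=0}^{L-1}S^k\Gamma\delta(t-1-k)$. The spectral densities of $z^\delta$, $\zeta$ and $p$ have norm $\lesssim\epsilon$, by Lemma 1 a) and $\|A^L\mathcal O_L^\dagger\|\le\|M\|$. In particular, $|z|^2\lesssim1+j$. Also $\mathbb E[zz^\top]\ge\epsilon I$.

**(ii)** Eliminating $\iota$ from (B.1) gives
$$
\hat x(t)=\sum_{k\ge1}A_o^{k-1}\big([B,H]\,\omega(t-k)+p(t-k)\big). \tag{B.2}
$$

**(iii)** Let $V(\lambda)$ be the closed-loop transfer function from $\iota$ to $\omega$. Since $J(K)=\|\Lambda^{1/2}VV_\iota^{1/2}\|_{H_2}^2$, we have $\|V\|_{H_2}^2\lesssim j$. With $z(0)=0$ and the other inputs removed, the response to $\hat x(0)=x_0$ and to $p$ is
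$$
\omega(\lambda)=V(\lambda)\,C(I-\lambda A_o)^{-1}\big(x_0+\lambda p(\lambda)\big). \tag{B.3}
$$
To see this, let $\xi(t+1)=A_o\xi(t)+p(t)$ with $\xi(0)=x_0$. Then $(z,\hat x-\xi)$ is the closed-loop response from rest to $\iota=C\xi$.

*Resolvent bound.* Delete $p$ from the loop, keeping $\iota$ and $\Gamma\delta$. By (i) and (B.3), this changes $\omega$ by a process of mean square $\lesssim\epsilon j$. By (i) and (ii), the covariance $Y$ of $(z,\hat x)$ in the new loop satisfies $\|Y\|\lesssim1+j$. Moreover,
$$
Y-\mathcal A_KY\mathcal A_K^\top=\begin{bmatrix}\epsilon I&0\\0&0\end{bmatrix}+\begin{bmatrix}E_y\\H\end{bmatrix}V_\iota\begin{bmatrix}E_y\\H\end{bmatrix}^\top .
$$
Let $|\lambda|=1$, and let $a=[a_z,a_x]$ be a complex row vector. Set $f=[f_z,f_x]:=a(I-\lambda\mathcal A_K)$ and $b:=a_zE_y+a_xH$. Then
$$
\epsilon\|a_z\|^2+bV_\iota b^*=aYa^*-(a-f)Y(a-f)^*\le2\|Y\|\,\|a\|\,\|f\| .
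$$
Also $a_x(I-\lambda A_o)=f_x+\lambda bC$, so $\|a_x\|\lesssim\|f\|+\|b\|$. These two estimates give $\|a\|^2\lesssim\|f\|^2+(1+j)\|a\|\|f\|/\epsilon$. Hence
$$
\|(I-\lambda\mathcal A_K)^{-1}\|\lesssim(1+j)/\epsilon\qquad\text{for }|\lambda|=1. \tag{B.4}
$$

*Compactness.* Since $j\ge\epsilon\operatorname{tr}(K^\top RK)$, the set $\mathbb K_c$ is bounded. At a limit point, $\mathcal A_K$ has spectral radius at most one, and (B.4) excludes eigenvalues on the unit circle. The limit point therefore lies in $\mathbb K$, and by continuity in $\mathbb K_c$.

*Derivatives.* Let $T_z$ be the closed-loop map from a signal added to $u$ to the signal $z$. By (B.4), $\|T_z\|_{H_\infty}\lesssim(1+j)/\epsilon$.

For small $\theta$, the gain $K+\theta\Delta$ produces $z_\theta=\sum_{k\ge0}\theta^k(T_z\Delta)^kz$. The difference $z_\theta-z$ is the stack of $\omega_\theta-\omega$. Hence $\omega_\theta=\omega+\sum_{k\ge1}\theta^k\omega_k$ with
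$$
|\omega_k|\le(\|T_z\|_{H_\infty}\|\Delta\|)^k|z| .
$$
The first two derivatives of the cost at $\theta=0$ are $2\mathbb E[\omega^\top\Lambda\omega_1]$ and $2\mathbb E[\omega_1^\top\Lambda\omega_1]+4\mathbb E[\omega^\top\Lambda\omega_2]$. The Cauchy–Schwarz inequality gives the stated bounds. ∎

## Appendix C. Proof of Lemma 3

Keep the notation of Appendix B, and set
$$
\vartheta:=\big(\epsilon+\tau^2+\|\nabla J^\epsilon(K)\|_F^2/\epsilon\big)^{1/2}.
$$

**Step (a): cost-difference identities.** Let $s:=(z,\hat x,\zeta)$. Under $u=Kz+\nu$, we can write
$$
s(t+1)=\mathsf As(t)+\mathsf B\nu(t)+\cdots,\qquad \Lambda^{1/2}\omega(t)=\mathsf Cs(t)+\mathsf D\nu(t)+\cdots,
$$
where the omitted terms are linear in $(\iota(t),\delta(t))$. The matrix $\mathsf A$ is Schur stable.

Let $\Phi$ solve $\Phi=\mathsf A^\top\Phi\mathsf A+\mathsf C^\top\mathsf C$. Define $R_K:=R+\mathsf B^\top\Phi\mathsf B$ and $W:=R_K^{-1/2}(\mathsf B^\top\Phi\mathsf A+\mathsf D^\top\mathsf C)$. Then
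$$
[\mathsf A,\mathsf B]^\top\Phi[\mathsf A,\mathsf B]+[\mathsf C,\mathsf D]^\top[\mathsf C,\mathsf D]=\begin{bmatrix}\Phi&W^\top R_K^{1/2}\\R_K^{1/2}W&R_K\end{bmatrix}. \tag{C.1}
$$
This matrix is positive semidefinite, so $W^\top W\le\Phi$.

From now on, $(s,\omega)$ denotes the process with $\nu=0$. Let $\nu$ be any stable, strictly causal linear filter of $(\iota,\delta)$. Let $(s_\nu,\omega_\nu)$ be the change that it produces in $(s,\omega)$, and put $\ell:=|\Lambda^{1/2}\omega_\nu|$.

Apply the bilinear form (C.1) first to $(s,0)$ and $(s_\nu,\nu)$, and then to $(s_\nu,\nu)$ twice. Take expectations. The noise at time $t$ is independent of $s(t)$, $s_\nu(t)$ and $\nu(t)$, so the terms containing $\Phi$ cancel by stationarity. We obtain
$$
\mathbb E[\omega^\top\Lambda\omega_\nu]=\mathbb E[(Ws)^\top R_K^{1/2}\nu], \tag{C.2}
$$
$$
\ell^2=|R_K^{1/2}\nu|^2+2\,\mathbb E[(Ws_\nu)^\top R_K^{1/2}\nu]. \tag{C.3}
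$$
Taking $\nu=\Delta z$ in (C.2) shows that
$$
\nabla J^\epsilon(K)=2R_K^{1/2}\,\mathbb E[Wsz^\top]. \tag{C.4}
$$

**Step (b): the unmeasured directions.** Partition $W=[W_z,W_x,W_\zeta]$. For $s_0=(0,x_0,\zeta_0)$, the number $s_0^\top\Phi s_0$ is the energy of $\Lambda^{1/2}\omega$ in the free response from $s_0$. This response is (B.3) with $p(\lambda)=A^L\mathcal O_L^\dagger S(I-\lambda PS)^{-1}\zeta_0$, or with $p=0$ for the memory relaxation.

On the unit circle, the factor multiplying $V$ in (B.3) has norm $\lesssim\|s_0\|$. Hence $s_0^\top\Phi s_0\lesssim j\|s_0\|^2$. Since $W^\top W\le\Phi$,
$$
\|W_x\|+\|W_\zeta\|\lesssim\sqrt j . \tag{C.5}
$$

**Step (c): the measured directions.** Let $X:=[\mathcal R_L(A_o,B),\mathcal R_L(A_o,H)]$. By (i) and (B.2),
$$
\hat x(t)-Xz(t)=\sum_{k>L}A_o^{k-1}[B,H]\,\omega(t-k)+\sum_{k\ge1}A_o^{k-1}p(t-k)-Xz^\delta(t). \tag{C.6}
$$
The first sum has root mean square $\lesssim\tau\sqrt j$. The other two terms have covariances of norm $\lesssim\epsilon$.

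Write $Ws=\overline Wz+g$, where
$$
\overline W:=W_z+W_xX,\qquad g:=W_x(\hat x-Xz)+W_\zeta\zeta .
$$
Since $W$ has $n_u$ rows, (C.5) gives
$$
|g|\lesssim\sqrt j\,(\tau\sqrt j+\sqrt\epsilon)\lesssim(1+j)\vartheta .
$$
Let $\Pi$ be the orthogonal projection onto the span of the entries of $z(t)$. By (C.4), $R_K\ge R$ and $\mathbb E[zz^\top]\ge\epsilon I$,
$$
|\Pi Ws|=\big\|\mathbb E[Wsz^\top]\,\mathbb E[zz^\top]^{-1/2}\big\|_F\lesssim\|\nabla J^\epsilon(K)\|_F/\sqrt\epsilon\le\vartheta .
$$
We have $Ws=\Pi Ws+(g-\Pi g)$ and $\overline Wz=\Pi Ws-\Pi g$. Together with $|\overline Wz|\ge\sqrt\epsilon\|\overline W\|$, these give
$$
|Ws|\lesssim(1+j)\vartheta,\qquad \|\overline W\|\lesssim(1+j)\vartheta/\sqrt\epsilon . \tag{C.7}
$$

**Step (d): a perturbation is bounded by its effect.** The processes $z^\delta$, $\zeta$ and $p$ do not depend on $\nu$. Therefore $s_\nu=(z_\nu,\hat x_\nu,0)$, where $z_\nu$ is the stack of $\omega_\nu$. For the same reason, $\hat x_\nu-Xz_\nu$ is the first sum in (C.6) with $\omega_\nu$ in place of $\omega$. Hence
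$$
|Ws_\nu|\lesssim\big(\|\overline W\|+\tau\sqrt j\big)\ell .
$$
Solving the quadratic inequality implied by (C.3) gives $|R_K^{1/2}\nu|\le\ell+2|Ws_\nu|$. Since $\vartheta/\sqrt\epsilon\ge\max\{1,\tau\}$, we conclude that
$$
|R_K^{1/2}\nu|\le b\,\ell\qquad\text{for some } b\lesssim(1+j)\vartheta/\sqrt\epsilon . \tag{C.8}
$$

**Step (e): comparison with the LQG controller.** Run the relaxed model with $u=F\hat x$ and the same noises. Then $\hat x(t+1)=A_c\hat x(t)+H\iota(t)+p(t)$. The part driven by $\iota$ has cost $J_\star$, and the part driven by $p$ is independent of it. By (i), the total cost $j'$ satisfies $j'-J_\star\lesssim\epsilon$.

Let $\nu:=F\hat x-Kz$ along this trajectory. Since $\mathsf A$ is Schur stable, the trajectory equals $(s+s_\nu,\omega+\omega_\nu)$. By (C.2) and (C.8),
$$
j-j'=-2\,\mathbb E[(Ws)^\top R_K^{1/2}\nu]-\ell^2\le2b|Ws|\ell-\ell^2\le b^2|Ws|^2 .
$$
Now (C.7) gives $j-J_\star\lesssim\epsilon+(1+j)^4\vartheta^4/\epsilon$. The lemma follows because $\epsilon\le\vartheta^4/\epsilon$. ∎

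## Appendix D. Proofs of Theorem 1 and Corollary 1

a) We begin with the standard descent argument, also used in [1]. Let $K_i\in\mathbb K_c$ have nonzero gradient. Let $\theta>0$ be the largest step in $(0,\alpha]$ for which the segment from $K_i$ along $-\nabla J^\epsilon(K_i)$ stays in the compact set $\mathbb K_c$.

By Taylor's theorem, the cost at the end of this segment is at most $J^\epsilon(K_i)-\theta(1-q\theta/2)\|\nabla J^\epsilon(K_i)\|_F^2<c$. The endpoint is thus interior to $\mathbb K_c$, which forces $\theta=\alpha$. Therefore all iterates lie in $\mathbb K_c$, and
$$
J^\epsilon(K_{i+1})\le J^\epsilon(K_i)-\tfrac12\alpha(2-q\alpha)\|\nabla J^\epsilon(K_i)\|_F^2 . \tag{D.1}
$$
Summing over $i$ shows that the gradients tend to zero.

For convergence of the iterates, we follow [16]. Let $\overline K$ be an accumulation point, and put $f_i:=J^\epsilon(K_i)-J^\epsilon(\overline K)$, so $f_i\downarrow0$. Since $J^\epsilon$ is analytic, the Łojasiewicz inequality gives $\sigma\in(0,1)$ and $C_1$ such that $f_i^\sigma\le C_1\|\nabla J^\epsilon(K_i)\|_F$ whenever $K_i$ is near $\overline K$.

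For such $i$, (D.1) and concavity give $\|K_{i+1}-K_i\|_F\le C_2(f_i^{1-\sigma}-f_{i+1}^{1-\sigma})$ for a constant $C_2$. The right side telescopes. Hence the iterates eventually stay near $\overline K$, their path has finite length, and they converge to $\overline K$.

b) By (D.1), some $k\le i$ satisfies
$$
\|\nabla J^\epsilon(K_k)\|_F^2\le\frac{2c}{\alpha(2-q\alpha)(i+1)}\le\epsilon^2 .
$$
Apply Lemma 3 at $K_k$, and use $J(K_i)\le J^\epsilon(K_i)\le J^\epsilon(K_k)\le c$.

c) By (3), $\epsilon\gamma(\overline K)\le J^\epsilon(\overline K)-J_\star$. Part b) then gives
$$
J^1(\overline K)=J(\overline K)+\gamma(\overline K)\lesssim(1+c)^4(1+\tau^2/\epsilon)^2 .
$$
At $\overline K$ we have $\nabla J=-\epsilon\nabla\gamma$, and hence $\nabla J=-\frac{\epsilon}{1-\epsilon}\nabla J^1$. The gradient bound of Lemma 2, with noise level $1$, proves c). ∎

*Proof of Corollary 1.* For large $L$ we have $\tau^2\le\epsilon\le1/2$, and $\kappa$ is polynomially bounded in $L$. The padded gain reads only a fixed number of the newest blocks of $z$. These blocks and the plant form a fixed stable loop.

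By (i), the extra noises entering this loop have spectral densities of norm $\lesssim\epsilon$. Hence $J^\epsilon(K_0)\le c:=J(K_0)+1$ for large $L$, and $c$ does not depend on $L$. For a suitable $a$, Lemma 2 permits $q=L^a\epsilon^{-2}$, and Theorem 1 b) gives the bound. For the last statement, take the least admissible $L$ with $L^a\rho^{2L}\le\eta$. ∎

## Appendix E. Proofs of Theorem 2 and Corollary 2

Put $m:=n_u$. We work with real rational matrix functions that have no poles on the unit circle, and expand them there as $X=\sum_kX_k\lambda^k$. Define
$$
X^*(\lambda):=X(1/\lambda)^\top,\qquad\langle X,Y\rangle:=\sum_k\operatorname{tr}(X_kY_k^\top),\qquad[X]_+:=\sum_{k>0}X_k\lambda^k .
$$
We call $X$ *causal* if $X_k=0$ for $k<0$, and *strictly causal* if $X=[X]_+$. We say that $X$ has *degree at most $l$* if $X_k=0$ for $k>l$. Let $\mathcal P_l$ be the space of polynomial columns of size $m$ and degree at most $l$, with $\mathcal P_{-1}=\{0\}$.

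**Step (a): expansion of the cost.** Identify a gain with the strictly causal polynomial $K(\lambda)$ of degree at most $L$ for which $Kz=K(\lambda)\omega$. Set
$$
\mathcal C:=[I,0]-K(\lambda),\qquad\mathcal X:=\lambda(I-\lambda A_o)^{-1}[B,H],\qquad\mathcal M:=[0,I]-C\mathcal X .
$$
The unrelaxed loop with $u=Kz+\nu$ is described by $\mathcal C\omega=\nu$ and $\mathcal M\omega=\iota$. Its solution is $\omega=T\nu+V\iota$ with $T$ and $V$ causal. Thus
$$
\mathcal CT=I,\quad\mathcal CV=0,\quad\mathcal MV=I,\quad T\mathcal C+V\mathcal M=I .
$$
Replacing $K$ by $K+\Delta$ replaces $V$ by $(I-T\Delta)^{-1}V$. With $G:=T^*\Lambda VV_\iota V^*$ and $r:=[G]_+$, this gives
$$
J(K+\Delta)=J(K)+2\langle r,\Delta\rangle+2\langle r,\Delta T\Delta\rangle+\|\Lambda^{1/2}T\Delta VV_\iota^{1/2}\|_{H_2}^2+\mathcal O(\|\Delta\|^3). \tag{E.1}
$$
Since $G\mathcal M^*=T^*\Lambda VV_\iota$, every causal column $a$ satisfies
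$$
[a^*r\mathcal M^*]_+=[a^*T^*\Lambda V]_+V_\iota . \tag{E.2}
$$

Suppose first that $r=0$, so that $[T^*\Lambda V]_+=0$. Let $V_\star$ be the map from $\iota$ to $\omega$ under the LQG controller. Then $\mathcal MV_\star=I$, so $V_\star-V=T\mathcal CV_\star$, and $\mathcal CV_\star$ is strictly causal. Hence $\langle\Lambda VV_\iota,V_\star-V\rangle=0$, which implies $J_\star\ge J(K)$.

It remains to derive a contradiction when $K$ is second-order stationary and $r\ne0$. Stationarity means that $r_k=0$ for $k\le L$, so $r\mathcal C^*$ is strictly causal. But $G\mathcal C^*=0$, and $(G-r)\mathcal C^*$ has degree at most $0$. Therefore
$$
r\mathcal C^*=0 .
$$

**Step (b): a dimension bound.** If $a$ is a causal column and $b$ is a strictly causal row with $b\mathcal C^*=0$, then
$$
\langle a^*T^*\Lambda V\mathcal M,b\rangle=\langle a^*T^*\Lambda,b\rangle-\langle a^*T^*\Lambda T,b\mathcal C^*\rangle=0. \tag{E.3}
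$$
Let $\mathcal B$ be the space of strictly causal rows of the form $a^*r$ with $a$ causal. Every $b\in\mathcal B$ satisfies $b\mathcal C^*=0$. Define
$$
\Omega(b):=\sum_{k\ge1}A_o^{k-1}[B,H]\,b_k^\top\in\mathbb R^{n_x}.
$$

We claim that $\Omega$ is injective on $\mathcal B$. Let $b=a^*r\in\mathcal B$ satisfy $\Omega(b)=0$. For $l\ge0$, the coefficient of $\lambda^{-l}$ in $b\mathcal X^*$ is $(A_o^l\Omega(b))^\top=0$. So $b\mathcal M^*$ is strictly causal. By (E.2) and (E.3),
$$
\langle b\mathcal M^*V_\iota^{-1},b\mathcal M^*\rangle=\langle a^*T^*\Lambda V,b\mathcal M^*\rangle=0 .
$$
Thus $b\mathcal M^*=0$. Together with $b\mathcal C^*=0$, this gives $b=0$.

Next, let $\mathcal N$ be the space of polynomial columns $a$ with $a^*r=0$. For $a\in\mathcal N$, (E.2) shows that $a^*T^*\Lambda V=\sum_{l\ge0}\theta_l\lambda^{-l}$ for some rows $\theta_l$. Hence
$$
[a^*T^*\Lambda V\mathcal M]_+=\xi(a)^\top\mathcal X,\qquad\xi(a)^\top:=-\sum_{l\ge0}\theta_lCA_o^l . \tag{E.4}
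$$
By (E.3), $\xi(a)^\top\Omega(b)=0$ for all $b\in\mathcal B$. Writing $n_\xi:=\dim\xi(\mathcal N)$, we obtain
$$
\dim\mathcal B+n_\xi\le n_x . \tag{E.5}
$$

Finally, let $D_l:=\dim\{a^*r:a\in\mathcal P_l\}$. Then $D_{-1}=0$ and
$$
D_{l+1}\ge D_l+1\qquad(l\ge-1). \tag{E.6}
$$
For $l=-1$ this follows from $r\ne0$. For $l\ge0$, the equality $D_{l+1}=D_l$ would give a nonzero finite-dimensional space invariant under multiplication by $\lambda^{-1}$, which is impossible.

**Step (c): use of the Hessian.** Let $\mathcal G$ be the space of strictly causal rows $\varphi$ of size $m$ for which $\varphi\mathcal C$ has degree at most $L$. It is finite-dimensional, because $\varphi=\varphi\mathcal CT$. It is invariant under the backward shift $Z\varphi:=[\lambda^{-1}\varphi]_+=\lambda^{-1}\varphi-\varphi_1$.

We use the following observation twice. Let $\chi$ be a monic polynomial of degree $l$, and put $\mu(\lambda):=\lambda^l\chi(1/\lambda)$. Then $\chi(Z)\varphi=[\lambda^{-l}\mu\varphi]_+$. Hence $\chi(Z)\varphi=0$ implies $\varphi=\lambda\pi/\mu$ for a polynomial $\pi$ of degree less than $l$.

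Let $\mathcal E$ be the span of the entries of the elements of $\mathcal G$, and let $d:=\dim\mathcal E$. The observation, the Cayley–Hamilton theorem and a dimension count give
$$
\mathcal E=\{\lambda\pi/\mu:\deg\pi<d\}.
$$
Here $\deg\mu\le d$, $\mu(0)=1$, and $1/\mu$ is causal.

For $\varphi\in\mathcal G$, the polynomial $\Delta_0:=e_i\varphi\mathcal C$ is an admissible perturbation of the gain. It satisfies $\Delta_0V=0$ and $\Delta_0T=e_i\varphi$. Since $r\mathcal C^*=0$, it also satisfies $\langle r,Y\Delta_0\rangle=0$ for every $Y$. So the quadratic form in (E.1) vanishes at $\Delta_0$.

This form is positive semidefinite, so $\Delta_0$ lies in its kernel. This means that
$$
\langle r,e_i\varphi\Delta\rangle=0\qquad\text{for every gain }\Delta .
$$
Choose $\Delta$ with a single nonzero entry $\lambda^k$, $1\le k\le L$, and recall that $r_1=\dots=r_L=0$. It follows that every entry of $r$ is orthogonal to
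$$
\sum_{k=1}^L\lambda^k(\mathbb R+\mathcal E)=\{\lambda\pi/\mu:\deg\pi<L+d\}.
$$
For $a\in\mathcal P_{L+d}$ and $l\ge0$, the entries of $[\lambda^{-l}a/\mu]_+$ lie in this space. Hence $(a/\mu)^*r$ is strictly causal, and it belongs to $\mathcal B$. By (E.5) and (E.6),
$$
D_{L+d}+n_\xi\le n_x,\qquad d\le n_x-L-1 . \tag{E.7}
$$

**Step (d): an upper bound on $\dim\mathcal G$.** By the observation, the kernel of $\chi(Z)$ in $\mathcal G$ has dimension at most $m\deg\chi$ for every $\chi$. Thus $Z|_{\mathcal G}$ has at most $m$ invariant factors. Pad them with ones and write them as $\chi_1\mid\dots\mid\chi_m$. Each has degree at most $d$, because $\mathcal G\subset\mathcal E^m$. With $d_1:=\deg\chi_1$,
$$
\dim\mathcal G\le(m-1)d+d_1 . \tag{E.8}
$$

Let $\mu_1:=\lambda^{d_1}\chi_1(1/\lambda)$. The kernel of $\chi_1(Z)$ in $\mathcal G$ has dimension $md_1$. It therefore consists of all rows $\lambda\pi/\mu_1$ with $\deg\pi<d_1$.

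It follows that $1/\mu_1$ is causal and that $\mathcal C':=\mathcal C/\mu_1$ is a polynomial of degree at most $L':=L-d_1$. This is trivial if $d_1=0$, and otherwise follows by taking $\pi=\lambda^{d_1-1}e_i^\top$. In particular, $L'\ge0$.

**Step (e): a lower bound on $\dim\mathcal G$.** Put $T':=\mu_1T$. Let $\mathcal N_0$ be the space of $a\in\mathcal N\cap\mathcal P_{L'-1}$ with $\xi(a)=0$. Then
$$
\dim\mathcal N_0\ge mL'-D_{L'-1}-n_\xi .
$$
For $a\in\mathcal N_0$, define $\psi(a):=[\lambda^{L'}a^*T'^*\Lambda T']_+$. The map $\psi$ is injective, because $\lambda^{L'}a^*$ is strictly causal and
$$
\langle\psi(a),\lambda^{L'}a^*\rangle=\|\Lambda^{1/2}T'a\|_{H_2}^2>0\qquad(a\ne0).
$$
By (E.4), the function $a^*T'^*\Lambda T'\mathcal C'=\mu_1^*\,a^*T^*\Lambda(I-V\mathcal M)$ has degree at most $0$. So $\psi(a)\mathcal C'$ has degree at most $L'$.

Consequently, for $a\in\mathcal N_0$ and polynomial rows $\pi$ of degree less than $d_1$, the row
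$$
(\lambda^{d_1}\psi(a)+\lambda\pi)/\mu_1
$$
belongs to $\mathcal G$. It determines the pair $(a,\pi)$. Using (E.6) and (E.7), we get
$$
\dim\mathcal G\ge mL-D_{L-d_1-1}-n_\xi\ge mL-n_x+d+d_1+1 .
$$

Comparison with (E.8) gives $(m-2)d\ge mL-n_x+1$. Since $n_x\le2L$, the right side is at least $(m-2)L+1$. By (E.7), $d\le L-1$. As $m\ge2$, the left side is at most $(m-2)L$. This contradiction proves Theorem 2. ∎

*Proof of Corollary 2.* We use the following result of Lee et al. [17]. If a $C^1$ self-map of an open set has an invertible Jacobian everywhere, then the initial points whose orbits converge to a fixed point with a Jacobian eigenvalue of modulus greater than one form a null set.

By (D.1), the update (4) maps $\{K\in\mathbb K:J^\epsilon(K)<c\}$ into itself. Its Jacobian $I-\alpha\nabla^2J^\epsilon$ is invertible there because $\alpha<1/q$. Hence $\overline K$ is second-order stationary for $J^\epsilon$ for almost every $K_0$.

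Suppose that no $\epsilon_0$ has the stated property. Then, along a sequence $\epsilon\to0$, there are second-order stationary points of $J^\epsilon$ in $\mathbb D$ with $J>J_\star+\eta$. By (3), any accumulation point is second-order stationary for $J$, and its cost is at least $J_\star+\eta$. This contradicts Theorem 2. ∎

## References

[1] T. Sadamoto, T. Tanaka, Policy gradient method for LQG control via input–output-history representation: Convergence to $\mathcal O(\epsilon)$-stationary points, Systems & Control Letters 209 (2026) 106289. arXiv:2510.19141.

[2] M. Fazel, R. Ge, S. Kakade, M. Mesbahi, Global convergence of policy gradient methods for the linear quadratic regulator, ICML, 2018.

[3] Y. Zheng, Y. Tang, N. Li, Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control, arXiv:2102.04393.

[4] Y. Zheng, Y. Sun, M. Fazel, N. Li, Escaping high-order saddles in policy optimization for linear quadratic Gaussian (LQG) control, arXiv:2204.00912.

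[5] H. Li, X. Li, Y.-H. Ni, X. Zhang, Policy optimization in the linear quadratic Gaussian problem: A frequency domain perspective, arXiv:2508.17252.

[6] Y. Zheng, Y. Tang, No spurious local minima in full-order linear quadratic Gaussian control, arXiv:2609.32875.

[7] J. Umenberger, M. Simchowitz, J. Perdomo, K. Zhang, R. Tedrake, Globally convergent policy search for output estimation, NeurIPS, 2022.

[8] A. A. Al Makdah, V. Krishnan, V. Katewa, F. Pasqualetti, Behavioral feedback for optimal LQG control, IEEE Conference on Decision and Control, 2022.

[9] F. Zhao, X. Fu, K. You, Globally convergent policy gradient methods for linear quadratic control of partially observed systems, IFAC World Congress, 2023.

[10] T. Sadamoto, F. Nakamata, A globally convergent policy gradient method for linear quadratic Gaussian (LQG) control, arXiv:2312.12173.

[11] K. Fallah, L. F. Toso, J. Anderson, On the gradient domination of the LQG problem, arXiv:2507.09026.

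[12] M. Kim, Finite-memory belief approximation for optimal control in partially observable Markov decision processes, arXiv:2601.03132.

[13] S. Cayci, N. He, R. Srikant, Finite-time analysis of natural actor-critic for POMDPs, arXiv:2202.09753.

[14] K. J. Åström, T. Söderström, Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model, IEEE Transactions on Automatic Control 19 (1974) 769–773.

[15] J. Lee, N. H. Jo, H. Shim, F. Dörfler, J. Kim, Ensuring stability of non-minimal modes in input-output data-driven representation, arXiv:2512.01238.

[16] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM Journal on Optimization 16 (2005) 531–547.

[17] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht, First-order methods almost always avoid strict saddle points, Mathematical Programming 176 (2019) 311–337.
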